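# CRITICAL NUMBER OF UNCORRELATED NORMAL SAMPLES FOR JOINT ASYMPTOTIC NORMALITY OF THEIR MEANS

Claude

*Autonomous unpublished manuscript*

Let $k$ standard Normal random samples of size $n$ be the coordinates of $n$ independent random vectors, and let the first $m$ powers of different coordinates be uncorrelated. The Normal approximation over rectangles to the standardized sample means holds uniformly over all such samples if and only if $\log k=o(n^{m/(m+1)})$. At the critical rate we find the exact limit of the worst error for the largest mean, and an example attaining it. If the samples are pairwise independent, the approximation for the largest mean holds whenever $\log k=o(n^3)$.

**1. Introduction and Results.** This paper asks how many sample means can be made asymptotically independent by conditions that involve only two samples at a time. The indices $a,b,c$ label $k\ge2$ samples. Fix $B<\infty$ and assume that

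$$\{(X_{1,j},\dots,X_{k,j}):j\ge1\}\text{ are independent random vectors,}\tag{1}$$

$$\text{the law of }X_{a,j}\text{ does not depend on }j,\quad EX_{a,j}=0,\quad EX_{a,j}^2=1,\quad Ee^{|X_{a,j}|/B}\le2.\tag{2}$$

For sample sizes $n_1,\dots,n_k$, put

$$Y_a=\frac1{\sqrt{n_a}}\sum_{j=1}^{n_a}X_{a,j},\qquad Y^*=\max_aY_a,\qquad n=\min_an_a.\tag{3}$$

Limits are taken as $n\to\infty$, and both $k$ and the array $\{X_{a,j}\}$ may change with $n$. We write $\Phi$ for the standard Normal law and its distribution function, $\overline\Phi=1-\Phi$, and $Z$ for a variable with law $\Phi$.

For $k=2$, with only second moments in (2), Majumdar and Majumdar (2017, Theorem 1) show that $(Y_1,Y_2)$ converges to $\Phi\times\Phi$ exactly when the cross sample correlations vanish in Cesàro mean. Their Remark 6 conjectures that conditions on pairwise correlations also suffice for $k$ samples. We let $k$ grow, take the correlations to be exactly zero, and locate the point at which they cease to suffice. The error is measured by

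$$\Delta=\sup_{I_1,\dots,I_k}\Big|P(Y_a\in I_a\text{ for all }a)-\prod_aP(Y_a\in I_a)\Big|,\tag{4}$$

where the $I_a$ are intervals. For a fixed integer $m\ge1$, call the samples *uncorrelated to order $m$* if

$$\mathrm{Cov}(X_{a,j}^r,X_{b,j}^s)=0\quad\text{for all }a\ne b,\ j\ge1,\ 1\le r,s\le m.\tag{5}$$

**Theorem 1** If (1), (2), and (5) hold and $\log k=o(n^{m/(m+1)})$, then $\Delta\to0$.

The rate cannot be improved even if

$$\text{every }X_{a,j}\text{ has law }\Phi\quad\text{and}\quad n_1=\dots=n_k=n.\tag{6}$$

Under (6), condition (2) holds with $B=2$ and each $Y_a$ is exactly standard Normal. Thus $\Delta$ is the error of the $k$-variate standard Normal approximation over rectangles.

To describe the worst array, consider random probability measures $\nu$ on the line such that

$$E\nu=\Phi\quad\text{and}\quad\int x^r\,d\nu=EZ^r\ \text{ almost surely for }1\le r\le m.\tag{7}$$

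Let $v_m$ be the supremum of $\mathrm{Var}\int x^{m+1}d\nu$ subject to (7). By Lemma A.2, it is positive, finite, and attained.

**Example 1** Let $\nu_1,\nu_2,\dots$ be independent copies of a maximizer. Given these measures, let all the $X_{a,j}$ be independent, with $X_{a,j}$ having law $\nu_j$. Then (1), (5), and the first part of (6) hold. For $m=1$ we have $v_1=2$, and we may take $X_{a,j}=\varepsilon_{a,j}Z_j$, with independent fair signs $\varepsilon_{a,j}$ and standard Normal variables $Z_j$. //

For $s,x\ge0$, define

$$U(s,x)=E\exp\big(-xe^{\sqrt sZ-s/2}\big).\tag{8}$$

**Theorem 2** Let $n^{-m/(m+1)}\log k\to\gamma\in(0,\infty)$, and put

$$\sigma^2=\frac{v_m(2\gamma)^{m+1}}{((m+1)!)^2}.\tag{9}$$

Fix $\lambda>0$ and define $t$ by $k\overline\Phi(t)=\lambda$. Under (1), (5), and (6),

$$e^{-\lambda}\le\liminf P(Y^*\le t)\le\limsup P(Y^*\le t)\le U(\sigma^2,\lambda).\tag{10}$$

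For Example 1, $P(Y^*\le t)\to U(\sigma^2,\lambda)$. Consequently, with the outer supremum taken over all arrays satisfying (1), (5), and (6),

$$\sup\ \sup_y\big|P(Y^*\le y)-\Phi(y)^k\big|\longrightarrow\max_{\lambda>0}\big\{U(\sigma^2,\lambda)-e^{-\lambda}\big\}>0.\tag{11}$$

In particular, at the critical rate the familiar random sign example is asymptotically the worst of all uncorrelated Normal arrays for $Y^*$, and $\sigma^2=2\gamma^2$.

**Corollary 1** The supremum of $\Delta$ over arrays satisfying (1), (5), and (6) tends to 0 if and only if $\log k=o(n^{m/(m+1)})$. It tends to 1 if $n^{-m/(m+1)}\log k\to\infty$.

Letting $m\to\infty$ suggests that pairwise independence should stop working when $\log k$ reaches the order of $n$. For the largest of the Normal means it works much longer.

**Theorem 3** Assume (1) and (6), and let $X_{1,j},\dots,X_{k,j}$ be pairwise independent for every $j$. If $\log k=o(n^3)$, then $\sup_y|P(Y^*\le y)-\Phi(y)^k|\to0$.

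Theorem 3 concerns only the maximum, and we do not claim that its exponent is optimal.

**Remark 1** Normal approximation over rectangles in exponentially high dimension was developed by Chernozhukov, Chetverikov, and Kato (2017). For bounded summands the critical order of $\log k$ is $n^{1/3}$, and independent skewed coordinates already cause failure there [Chernozhukov, Chetverikov, and Koike (2023); Chernozhukov, Chetverikov, Kato, and Koike (2026)].

Das and Lahiri (2021) reach $\log k=o(n^{1/2})$ for independent, identically distributed, symmetric sub-Gaussian coordinates. The preprint arXiv:2612.39623 obtains sharp ranges for dependent coordinates with correlations bounded away from $\pm1$, including centrally symmetric observations. In both works, independent signs prevent going beyond the exponent $1/2$. Related expansions for the maximum are in Koike (2024) and arXiv:2612.50355.

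The exponent for $m=1$ is therefore familiar. In the counterexamples just named, however, the marginals cause the failure and $\Delta=0$. Here the marginals are exact and dependence causes the failure. To our knowledge, the exponents for $m\ge2$, the exact error (11), and Theorem 3 are new.

The law attained in Theorem 2 is a Gumbel law with a Normal shift, which Mittal and Ylvisaker (1975) found for strongly correlated Normal sequences. Pairwise independent sums whose extremes resemble those of independent ones occur in random linear codes [Hao, Huang, Livshyts, and Tikhomirov (2022)]. Theorem 3 assumes no such algebraic structure. //

Section 2 contains the proofs. Two auxiliary facts are established in Appendices A.1 and A.2.

**2. Proofs.** Let $\mathcal F_j$ be generated by the first $j$ vectors in (1), and let $E_j$ denote conditional expectation given $\mathcal F_j$. Put $q=2m+2$. Positive constants $C,c_0$ may change from line to line. They depend only on $m$ and $B$ unless stated otherwise.

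<u>Proof of Theorem 1</u> The main step is an inequality in which $k$ does not appear.

**Lemma 1** Assume (1), (2), and (5). Let $0<\beta\le c_0\sqrt n$, and let $f_a:\mathbb R\to(0,1]$ be smooth functions with

$$|f_a^{(r)}|\le\beta^rf_a(1-f_a),\qquad1\le r\le m+1.\tag{12}$$

Then, for $0<\eta\le1/2$,

$$\Big|E\prod_af_a(Y_a)-\prod_aEf_a(Y_a)\Big|\le C\Big(\eta+\frac{\beta^q}{\eta^qn^m}\Big)\sum_aE\big(1-f_a(Y_a)\big).\tag{13}$$

Lemmas 1, 2, and 3 are proved after the theorems. We first pass from smooth functions to intervals.

**Proposition 1** For every $\epsilon\in(0,1)$ there is $\delta=\delta(\epsilon,m,B)>0$ with the following property. Assume (1), (2), and (5), and let $T\ge1$ satisfy $T^q\le\delta n^m$. If all finite endpoints of the $I_a$ lie in $[-T,T]$, then the absolute difference in (4) is at most $\epsilon$, whatever the value of $k$.

<u>Proof of Proposition 1</u> We may assume that the intervals are nonempty. Put $p_a=P(Y_a\notin I_a)$ and $H=\log(2/\epsilon)$, and suppose first that $\sum p_a\le H+1$.

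Let $s_a\le t_a$ be the endpoints of $I_a$, let $g(y)=1/(1+e^{-y})$, and take $\beta=MT$ with $M\ge4$. Define
$$f_a(y)=g(\beta(y-s_a))\,g(\beta(t_a-y)),$$
where an infinite endpoint contributes the factor 1. Since $|g^{(r)}|\le Cg(1-g)$ for $1\le r\le m+1$, Leibniz's rule gives (12) with $C\beta$ in place of $\beta$. Moreover,
$$|f_a(y)-1_{I_a}(y)|\le e^{-\beta|y-s_a|}+e^{-\beta|y-t_a|}.$$
Because $T\le\delta^{1/q}\sqrt n$, Lemmas 1 and A.1 apply once $\delta$ is small in terms of $M$. Lemma A.1, applied to $\pm Y_a$, gives $E|f_a(Y_a)-1_{I_a}(Y_a)|\le Cp_a/M$. By (13), the difference in (4) is at most
$$C(H+1)\big(M^{-1}+\eta+\eta^{-q}M^q\delta\big).$$
Choose $M$ and $\eta$, and then $\delta$, to make this at most $\epsilon/2$.

If $\sum p_a>H+1$, apply this bound to a subfamily whose $p_a$ have sum in $[H,H+1]$. Both terms in (4) then lie in $[0,e^{-H}+\epsilon/2]=[0,\epsilon]$. $\square$

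To finish the proof of Theorem 1, take $T=M\sqrt{\log k}$ with a fixed $M\ge4$. By Lemma A.1, intersecting every $I_a$ with $[-T,T]$ changes each term in (4) by at most $2k^{1-M^2/4}\le2^{2-M^2/4}$. Since $T^q/n^m\to0$, Proposition 1 yields $\limsup\Delta\le2^{3-M^2/4}$. Let $M\to\infty$. $\square$

<u>Proof of Theorem 2</u> We condition on all but a small fraction of the observations. Proposition 1 makes the exceedances of $t$ nearly independent under this conditioning, and it remains to follow their conditional expected number.

Put $\theta=t/\sqrt n$. As $t^2\sim2\log k$,

$$n\theta^{2m+2}\to(2\gamma)^{m+1},\qquad\theta\to0,\qquad n^{-1/2}=o(\theta).\tag{14}$$

Fix $\epsilon\in(0,1/2)$. Here and in Lemma 2, constants may also depend on $\epsilon,\gamma,\lambda$. Let $l=\lfloor\epsilon n\rfloor$, $h=n-l$, $u=\theta\sqrt l$, and
$$\Lambda_{a,j}=\exp\Big(\theta\sum_{i\le j}X_{a,i}-\frac{j\theta^2}2\Big),\qquad Z_{a,j}=\frac1{\sqrt l}\sum_{i\le j}(X_{a,i}-\theta).$$
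The event $Y_a>t$ occurs exactly when the standardized sum of the last $l$ observations of sample $a$ exceeds $u-Z_{a,h}$. Its probability given $\mathcal F_h$ is
$$p_a=\overline\Phi(u-Z_{a,h})=\frac\lambda k\Lambda_{a,h}\psi_n(Z_{a,h}),\qquad\psi_n(z)=\frac{\overline\Phi(u-z)}{\overline\Phi(t)}e^{-uz-h\theta^2/2}.$$
Since $u\to\infty$ and $u^2+h\theta^2=t^2$, Mills' ratio gives $\psi_n(z)\to\psi(z):=\epsilon^{-1/2}e^{-z^2/2}$.

Under the probability $\Lambda_{a,h}\,dP$, the variable $Z_{a,h}$ has the $N(0,h/l)$ density $\phi_n$. This converges to the $N(0,(1-\epsilon)/\epsilon)$ density $\phi_\infty$, and $\int\psi_n\phi_n=1=\int\psi\phi_\infty$. By Scheffé's lemma, $\psi_n\phi_n\to\psi\phi_\infty$ and $\phi_n\to\phi_\infty$ in $L^1$. Hence, with
$$L_h=\frac\lambda k\sum_a\Lambda_{a,h}\big(\psi(Z_{a,h})+\epsilon\big),$$
we have $EL_h\to(1+\epsilon)\lambda$ and

$$E\Big|L_h-\sum_ap_a\Big|\le\epsilon\lambda+o(1),\qquad E\sum_ap_a1\{|Z_{a,h}|>u/2\}\to0.\tag{15}$$

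By (15), we may discard the samples with $|Z_{a,h}|>u/2$. For the others $p_a\le\overline\Phi(u/2)\to0$, so $\prod(1-p_a)-\exp(-\sum p_a)\to0$ uniformly. Conditionally on $\mathcal F_h$, apply Proposition 1 to their last $l$ observations, with $T=2u$. By (14), $T^q/l^m\to\epsilon2^q(2\gamma)^{m+1}$. Therefore

$$\lim_{\epsilon\to0}\ \limsup_n\big|P(Y^*\le t)-Ee^{-L_h}\big|=0.\tag{16}$$

Jensen's inequality now gives the lower bound in (10).

For the upper bound, put $L_j=E_jL_h$ and $D_j=L_j/L_{j-1}-1$, so that $E_{j-1}D_j=0$.

**Lemma 2** There are events $G_j\in\mathcal F_{j-1}$, $1\le j\le h$, such that $\sum_jE(L_{j-1}1_{G_j^c})\to0$ and, uniformly in $j$ and on $G_j$,

$$E_{j-1}|D_j|^3=O(n^{-3/2}),\qquad nE_{j-1}D_j^2\le\sigma^2+o(1).\tag{17}$$

For Example 1, the second relation holds with equality.

Differentiating (8), we find that $x^r\partial_x^rU$ is bounded for each $r$, and that

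$$|\partial_xU|\le1,\qquad0\le\partial_sU=\tfrac12x^2\partial_x^2U\le x,\qquad|\partial_s^2U|\le C.\tag{18}$$

The second order Taylor expansion of $d\mapsto U(s,x(1+d))$ at 0 has error at most $C|d|^3$ for all $d\ge-1$. For $|d|\le1/2$ this follows from the bound on $x^3\partial_x^3U$. For $|d|>1/2$ it follows by bounding each term separately.

Let $s_j=\sigma^2(h-j)/n$. On $G_j$,
$$E_{j-1}U(s_j,L_j)-U(s_{j-1},L_{j-1})=\partial_sU(s_j,L_{j-1})\Big(E_{j-1}D_j^2-\frac{\sigma^2}n\Big)+O(n^{-3/2}).$$
Off $G_j$, the left side has absolute value at most $CL_{j-1}$, by (18). Take expectations and sum over $j$. Since $\partial_sU$ is nonnegative and bounded, Lemma 2 gives
$$Ee^{-L_h}\le U\big((1-\epsilon)\sigma^2,(1+\epsilon)\lambda\big)+o(1),$$
with equality for Example 1. Together with (16), this proves (10) and the limit for Example 1.

The probability $P(Y^*\le t)$ is monotone in $\lambda$, and both bounds in (10) decrease continuously from 1 to 0. The bounds therefore hold uniformly in $\lambda$, along any sequence of arrays. Also $\Phi(t)^k=(1-\lambda/k)^k$ approaches $e^{-\lambda}$ uniformly. This proves the convergence in (11). The limit is positive by strict convexity of the exponential. $\square$

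<u>Proof of Corollary 1</u> Sufficiency is Theorem 1. Suppose that $\log k\ge2\gamma n^{m/(m+1)}$ along a subsequence. Apply Theorem 2 to the first $\lceil\exp(\gamma n^{m/(m+1)})\rceil$ samples of Example 1, taking $I_a=\mathbb R$ for the rest. Along that subsequence, $\liminf\Delta$ is at least the limit in (11). This limit tends to 1 as $\gamma\to\infty$, because $U(s,\lambda)\to1$ as $s\to\infty$ for each $\lambda$. $\square$

<u>Proof of Theorem 3</u> By Theorem 1 and passage to subsequences, we may assume that $\log k\ge n^{1/3}$. Fix $\lambda>0$, and put $p=\overline\Phi(t)=\lambda/k$ and $\theta=t/\sqrt n$. By monotonicity, it suffices to prove that $P(Y^*\le t)\to e^{-\lambda}$. We use factorial moments, restricted to suitable sets of exceedances.

Let $D=ne^{\theta^2}$ and $K=(\cosh(\theta/2))^{n/10}$. We have $n\theta^2\sim2\log k$, so $\theta=o(n)$. Also $\log K\ge c_0n\min(\theta,\theta^2)$. Hence

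$$t\le D,\qquad D^C=o(k),\qquad D^C=o(K)\quad\text{for every fixed }C.\tag{19}$$

Here and in Lemma 3, $r\ge1$ is a fixed integer on which $C$ may depend.

*Discretization.* Put $R=\lceil\theta+2+2\sqrt{\log n}\rceil$. Divide $[-R,R)$ into half-open cells of length $n^{-3}$, and treat its complement as one more cell. Each cell has $\Phi$-measure at least $D^{-C}$, so there are at most $D^C$ cells. Let $[x]$ be the left endpoint of the cell containing $x$, with $[x]=-\infty$ on the outer cell. Define
$$A_a=\Big\{\sum_{j\le n}[X_{a,j}]>n\theta\Big\}\subset\{Y_a>t\}.$$
For a set $S$ of samples, let $F_S$ be the event that

- $A_a$ occurs for every $a\in S$, and
- for all distinct $a,b\in S$, we have $|[X_{a,j}]-[X_{b,j}]|\ge1$ for at least $n/10$ indices $j\le n$.

If $S$ consists of $r$ mutually independent samples, then $P(F_S)\sim p^r$. To see this, condition on $Y_a>t$ for all $a\in S$. Each $t(Y_a-t)$ converges to a standard exponential variable, and the residuals $X_{a,j}-Y_a/\sqrt n$ keep their unconditional law. So all observations lie in $[-R,R)$ with probability tending to 1. Rounding then lowers a sum by at most $n^{-2}$, which is negligible compared with its excess $t(Y_a-t)/\theta$ over $n\theta$. Finally, up to a common shift that tends to 0 in probability, the differences $X_{a,j}-X_{b,j}$ are distributed as independent $N(0,2)$ variables, and $P(|\sqrt2Z|>2)>1/10$.

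*Good sets.* Call $S$ *good* if, for every nonempty $S'\subset S$, every $j\le n$, and all cells $J_a$,

$$\left|\frac{P(X_{a,j}\in J_a\text{ for all }a\in S')}{\prod_{a\in S'}\Phi(J_a)}-1\right|\le\frac{|S'|}{n^2}.\tag{20}$$

The event $F_S$ depends only on the cells containing the observations. By (1) and (20),

$$P(F_S)\sim p^r\quad\text{uniformly over good sets of size }r.\tag{21}$$

A *circuit* is a minimal set that is not good. By pairwise independence, every circuit has at least three elements. Call $S$ *admissible* if it is good and, for every $c\notin S$, the set $S\cup\{c\}$ contains at most one circuit. Singletons are admissible, and so are subsets of admissible sets.

**Lemma 3** If $S$ is good and $|S|\le r$, then $S\cup\{c\}$ is good for all but $D^C$ samples $c$. At most $D^Ck^{r-1}$ sets of size $r$ are not admissible.

Let $N=\sum_a1_{A_a}$, and let $N_r$ count the admissible sets $S$ of size $r$ for which $F_S$ occurs. By (19), (21), and Lemma 3,

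$$EN_r\to\lambda^r/r!.\tag{22}$$

*One more exceedance.* We claim that

$$E\big(N_r(N-r)\big)=\sum_S\sum_{c\notin S}P(F_S\cap A_c)\le\lambda^{r+1}/r!+o(1),\tag{23}$$

where $S$ ranges over admissible sets of size $r$. Each term with $S\cup\{c\}$ good is at most $(1+o(1))p^{r+1}$, so these terms obey the stated bound.

In any other term, $S\cup\{c\}$ contains exactly one circuit. This circuit contains two distinct elements $a,b\in S$, and deleting either of them from $S\cup\{c\}$ leaves a good set. Put $f(x)=\exp(\theta[x]-\theta^2/2)$, so that $Ef(Z)\le1$. By (20), the independent variables
$$W_j=f(X_{c,j})\,\frac{f(X_{a,j})+f(X_{b,j})}2\prod_{a'\in S\setminus\{a,b\}}f(X_{a',j})$$
have means at most $1+r/n^2$.

On $A_a$ we have $\prod_jf(X_{a,j})\ge e^{t^2/2}$, and likewise for the other samples. For $x,y\in[-R,R)$,
$$\frac{f(x)+f(y)}2=\sqrt{f(x)f(y)}\,\cosh\frac{\theta([x]-[y])}2.$$
Hence $\prod_jW_j\ge Ke^{rt^2/2}$ on $F_S\cap A_c$. Markov's inequality and Mills' ratio give $P(F_S\cap A_c)\le C(tp)^r/K$. By Lemma 3 there are at most $k^rD^C$ such terms, and their sum tends to 0 by (19). This proves (23).

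*Conclusion.* Admissibility and the occurrence of $F_S$ both pass to subsets. Therefore $N_r(N-r)-(r+1)N_{r+1}$ is a nonnegative integer, and by (22) and (23) its mean tends to 0. Since $N_1=N$, induction gives $P\big(N_r=\binom Nr\big)\to1$ for every $r$.

Also $N_r^{1+1/r}\le N_rN$, whose mean is bounded, so $N_r$ is uniformly integrable. Every subsequential limit $N_\infty$ of the tight sequence $N$ thus satisfies $E\binom{N_\infty}r=\lambda^r/r!$ for all $r$. These moments determine the Poisson law, so $P(N=0)\to e^{-\lambda}$. Finally, by (21) with $r=1$,
$$0\le P(N=0)-P(Y^*\le t)\le k\big(p-P(A_1)\big)\to0.\qquad\square$$

<u>Proof of Lemma 1</u> We use Lindeberg's replacement scheme in martingale form. The guiding idea, that orthogonal martingales with small jumps act like independent ones, is familiar from Knight (1971).

Put $Q_{a,j}=E_jf_a(Y_a)$ and $\Pi_j=\prod_aQ_{a,j}$. We must bound the total change in $E\Pi_j$. Fix $j$ and work conditionally on $\mathcal F_{j-1}$, so that all norms below are conditional. Define
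$$w_a=1-Q_{a,j-1},\qquad\delta_a=\frac{\beta\,1\{j\le n_a\}}{\sqrt{n_a}},\qquad\xi_a=\frac{Q_{a,j}}{Q_{a,j-1}}-1,$$
and let $L=\sum w_a$ and $d_j=\sum w_a\delta_a^q$.

We can write $Q_{a,j}=\phi(X_{a,j})$, where $|\phi^{(r)}|\le\delta_a^r\phi(1-\phi)$ by (12) and Jensen's inequality. The case $r=1$ shows that $\phi$ and $1-\phi$ each change by a factor of at most $e^{\delta_a|x-x'|}$ between $x$ and $x'$. Averaging over $x'$ gives
$$\phi(x)(1-\phi(x))\le Q_{a,j-1}w_ae^{2\delta_a(|x|+1)}.$$
So, as a function of $X_{a,j}=x$, the centered variable $\xi_a$ has $r$th derivative bounded by $Cw_a\delta_a^re^{2\delta_a|x|}$ for $1\le r\le m+1$.

Let $\pi_a$ be the $L^2$ projection of $\xi_a$ on the polynomials in $X_{a,j}$ of degree at most $m$. For small $c_0$, Taylor's theorem and (2) give

$$\|\xi_a\|_q\le Cw_a\delta_a,\qquad\|\xi_a-\pi_a\|_2\le Cw_a\delta_a^{m+1}.\tag{24}$$

Put $A=\sum|\xi_a|$, $S=\sum\xi_a$, $V=\sum\xi_a^2$, $\overline V=E_{j-1}V$, and $\rho=\sum\|\xi_a-\pi_a\|_2$. The inequalities of Minkowski and Hölder yield $E_{j-1}A^q\le CL^{q-1}d_j$ and $\rho^2\le CLd_j$. By (5), the centered variables $\pi_a$ are orthogonal, so $\overline V-\rho^2\le\|\sum\pi_a\|_2^2\le\overline V$. Consequently,

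$$|E_{j-1}S^2-\overline V|\le2\rho\overline V^{1/2}+\rho^2\le\eta\overline V+CLd_j/\eta.\tag{25}$$

Since $\Pi_j=\Pi_{j-1}\prod(1+\xi_a)$, consider the remainder
$$\mathcal R=\Pi_j-\Pi_{j-1}\big(1+S+\tfrac12(S^2-V)\big).$$
On $\{A\le\eta\}$ we have $\sum\log(1+\xi_a)=S-V/2+O(AV)$. Exponentiating gives $|\mathcal R|\le C\eta\Pi_{j-1}(S^2+V)$.

On $\{A>\eta\}$ we use $\Pi_{j-1}\le e^{-L}$, $\Pi_j\le e^{-(L-A)^+}$, and $1+L\le(1+A)(1+(L-A)^+)$. These give
$$|\mathcal R|\le C\Big(\frac{1+A}{1+L}\Big)^q\le\frac{CA^q}{\eta^q(1+L)^q}.$$
Combining the two cases with (25) and $Le^{-L}\le1$, we obtain

$$|E_{j-1}\Pi_j-\Pi_{j-1}|\le C\eta\,\Pi_{j-1}\overline V+C\eta^{-q}d_j.\tag{26}$$

It remains to sum over $j$. For $x>-1$,
$$x^2\le4\{(1+x)\log(1+x)-x\}+|x|^q.$$
As $\Pi_{j-1}\le Q_{a,j-1}$ for every $a$, this inequality and (24) give
$$\Pi_{j-1}\overline V\le4\sum_a\big\{E_{j-1}(Q_{a,j}\log Q_{a,j})-Q_{a,j-1}\log Q_{a,j-1}\big\}+Cd_j.$$
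The expectations of the terms in braces telescope in $j$. For each $a$, their sum is at most $-Q_{a,0}\log Q_{a,0}\le1-Q_{a,0}$. Moreover, $Ew_a=1-Q_{a,0}$ for every $j$, so
$$\sum_jEd_j\le\beta^qn^{-m}\sum_a(1-Q_{a,0}).$$
Taking expectations in (26) and summing proves (13). $\square$

<u>Proof of Lemma 2</u> We have $L_j=\sum_aL_{a,j}$, where
$$L_{a,j}=\frac\lambda k\Lambda_{a,j}g_j(Z_{a,j}),\qquad g_j(z)=\epsilon+E\psi\big(z+Z\sqrt{(h-j)/l}\big).$$
The functions $g_j$ lie between $\epsilon$ and $C$, and their first $m+2$ derivatives are bounded by $C$. Define
$$\omega_a=L_{a,j-1}/L_{j-1},\qquad G_j=\Big\{\sum_a\omega_a^2\le n^{-4}\Big\}.$$
Since $h\theta^2/2\sim(1-\epsilon)\log k$,
$$E\sum_aL_{a,j-1}^{1+\epsilon}\le Ck^{-\epsilon}e^{\epsilon(1+\epsilon)h\theta^2/2}=k^{-\epsilon^3+o(1)}.$$
Off $G_j$,
$$L_{j-1}\le n^2\Big(\sum_aL_{a,j-1}^2\Big)^{1/2}\le n^2\Big(\sum_aL_{a,j-1}^{1+\epsilon}\Big)^{1/(1+\epsilon)}.$$
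As $k$ grows faster than any power of $n$, Jensen's inequality gives $\sum_jE(L_{j-1}1_{G_j^c})\to0$.

Now condition on $\mathcal F_{j-1}$. With $z=Z_{a,j-1}$, we have $L_{a,j}/L_{a,j-1}=\zeta_a(X_{a,j})$, where
$$\zeta_a(x)=e^{\theta x-\theta^2/2}\,\frac{g_j(z+(x-\theta)/\sqrt l)}{g_{j-1}(z)}.$$
The quotient is bounded, equals $1+O(n^{-1/2})$ at $x=0$, and has $r$th derivative $O(n^{-r/2})$. By (14), uniformly in $a,j,z$,
$$|\zeta_a^{(r)}(x)|\le C\theta^re^{\theta|x|}\quad(r\le m+2),\qquad\zeta_a^{(m+1)}(0)=(1+o(1))\theta^{m+1}.$$
Expand $\zeta_a$ at 0 and subtract its mean, which is 1. With $\nu$ denoting the measure that puts mass $\omega_a$ at $X_{a,j}$, we get
$$D_j=\sum_a\omega_a\chi_a(X_{a,j})+\frac{\theta^{m+1}}{(m+1)!}\Big(\int x^{m+1}d\nu-EZ^{m+1}\Big)+\mathcal R_j.$$
Here the $\chi_a$ are centered polynomials of degree at most $m$ with bounded coefficients, and $\|\mathcal R_j\|_3=o(n^{-1/2})$.

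On $G_j$, the first sum has $L^2$ norm $O(n^{-2})$ by (5), and its $L^4$ norm is bounded. By the Cauchy–Schwarz inequality, its $L^3$ norm is $O(n^{-2/3})$. The moments of $\int x^{m+1}d\nu$ are bounded, by Jensen's inequality. Thus (14) gives the first part of (17), as well as
$$nE_{j-1}D_j^2=\frac{\sigma^2}{v_m}\,\mathrm{Var}\int x^{m+1}d\nu+o(1).$$
The measure $\nu$ has conditional mean $\Phi$, and on $G_j$ condition (5) gives $\mathrm{Var}\int x^rd\nu=O(n^{-4})$ for $r\le m$. Lemma A.2 therefore bounds the displayed variance by $v_m+o(1)$.

In Example 1, $\mathrm{Cov}(X_{a,j}^{m+1},X_{b,j}^{m+1})=v_m$ for $a\ne b$, so that variance equals $v_m+O(n^{-4})$. $\square$

<u>Proof of Lemma 3</u> For any event $F$, index $j$, and cell $J$, pairwise independence and Bessel's inequality give
$$\sum_c\mathrm{Cov}\big(1_F,1\{X_{c,j}\in J\}\big)^2\le1.$$
Suppose that $S$ is good and $S\cup\{c\}$ is not. Then (20) holds for some $S'\subset S$ but fails for $S'\cup\{c\}$. For suitable $j$, $J$, and $F=\{X_{a,j}\in J_a\text{ for all }a\in S'\}$, the covariance above then has absolute value at least
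$$n^{-2}\Phi(J)\prod_{a\in S'}\Phi(J_a)\ge D^{-C}.$$
There are at most $D^C$ choices of $(j,J,F)$, and each accounts for at most $D^C$ samples $c$. This proves the first assertion. In particular, each element of a circuit of size at most $r+1$ is determined by the other elements up to $D^C$ choices.

Now let $S$ have size $r$ and not be admissible. If $S$ contains a circuit, take $a$ in that circuit. Given $S\setminus\{a\}$, there are at most $D^C$ possibilities for $a$.

Otherwise $S$ is good, and some $S\cup\{c\}$ contains distinct circuits $S_1,S_2$. Both contain $c$, and by minimality there is $a\in S_2\setminus S_1$. Given $S\setminus\{a\}$, the circuit $S_1$ leaves at most $D^C$ possibilities for $c$. The circuit $S_2$ then leaves at most $D^C$ possibilities for $a$. In both cases there are at most $k^{r-1}$ choices of $S\setminus\{a\}$, which proves the second assertion. $\square$

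**Remark 2** Theorem 3 does not extend to all populations satisfying (2). Index $k=2^{n+2}$ samples of size $n$ by $a\in\mathbb F_2^{n+2}$, and put $X_{a,j}=(-1)^{\langle a,U_j\rangle+V_j}$, with independent uniform $U_j\in\mathbb F_2^{n+2}$ and $V_j\in\mathbb F_2$. These samples are pairwise independent.

The vectors $U_1,\dots,U_n$ are linearly dependent with probability at least $1/8$. Given that, the equations $\langle a,U_j\rangle=V_j$, $j\le n$, have no common solution with probability at least $1/2$. So $P(Y^*<\sqrt n)\ge1/16$, whereas $\prod_aP(Y_a<\sqrt n)\le e^{-4}$. //

**Remark 3** We do not know whether Theorem 3 holds for all rectangles, or whether it needs any restriction on $k$. The restriction enters essentially through the comparison of $D$ with $K$ in (19). //

**A.1. A one sample estimate.** The following lemma is a standard consequence of Cramér's exponential tilting.

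**Lemma A.1** Let $Y$ be the standardized mean of $n$ independent variables with a common law satisfying (2). Let $T\ge1$ and $4T\le c_0\sqrt n$. Then $P(|Y|\ge T)\le2e^{-T^2/4}$. If also $4T\le\beta\le c_0\sqrt n$ and $t\le T$, then
$$Ee^{-\beta|Y-t|}\le C(T/\beta)P(Y>t).$$

<u>Proof of Lemma A.1</u> Let $\kappa$ be the cumulant generating function of one observation. On a neighborhood of 0 depending only on $B$, we have $1/2\le\kappa''\le2$, and the tilted laws have bounded third absolute moments. Chernoff's bound with parameter $T/(2\sqrt n)$ gives the first assertion.

For $0\le t\le T$, choose $\theta$ with $\kappa'(\theta)=t/\sqrt n$, and put $u=\theta\sqrt n\in[0,2T]$. Under the tilted law $\widetilde P$, the variable $W=Y-t$ has mean 0 and variance in $[1/2,2]$. Also $dP=\alpha e^{-uW}d\widetilde P$ for a constant $\alpha>0$.

If $c_0$ is small, the Berry–Esseen theorem shows that $\widetilde P(0<W\le1/T)\ge1/(CT)$, and that $W$ falls in any interval of length $1/\beta$ with $\widetilde P$-probability at most $C/\beta$. Hence
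$$P(Y>t)\ge\frac\alpha{CT},\qquad Ee^{-\beta|W|}\le\alpha\widetilde Ee^{-\beta|W|/2}\le\frac{C\alpha}\beta.$$
For $t<0$, the Berry–Esseen theorem without tilting gives $P(Y>t)\ge1/4$ and $Ee^{-\beta|Y-t|}\le C/\beta$. $\square$

**A.2. The extremal random measure.** This lemma is used in Example 1 and Lemma 2.

**Lemma A.2** The supremum $v_m$ is attained, $0<v_m<\infty$, and $v_1=2$. If random probability measures $\nu_i$ satisfy $E\nu_i=\Phi$ and $\mathrm{Var}\int x^rd\nu_i\to0$ for $1\le r\le m$, then $\limsup_i\mathrm{Var}\int x^{m+1}d\nu_i\le v_m$.

<u>Proof of Lemma A.2</u> The laws of random probability measures with mean $\Phi$ form a tight and closed set, which is therefore weakly compact. For any such measure, Jensen's inequality gives $\|\int g\,d\nu\|_2\le\|g\|_{L^2(\Phi)}$. Approximating $x^r$ in $L^2(\Phi)$ by bounded continuous functions shows that $\mathrm{Var}\int x^rd\nu$ is continuous on this compact set. Finiteness, attainment, and the last assertion follow.

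For positivity, let $\ell$ be the Legendre polynomial of degree $m+1$. Add $\pm c_0\ell(x)1\{|x|\le1\}$ to the standard Normal density, with a fair random sign and $c_0$ small. The resulting measure satisfies (7), and its moment of order $m+1$ is not constant.

Finally, Jensen's inequality gives $v_1\le\mathrm{Var}(Z^2)=2$. Equality holds for the measure with mass $1/2$ at each of $\pm Z$. $\square$
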